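\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tcolorbox}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spr}{sp}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Learning Mixtures of Elliptical Distributions with Unknown Radial Laws in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ashtiani, Ben-David and Mehrabian showed that mixtures of any learnable class of distributions are learnable, by a reduction that takes exponential time. Mixtures of a fixed number of Gaussians can be learned in polynomial time, by algorithms that rely on the parametric form of the Gaussian density. We show that this form is not needed, and that its symmetry is enough. For every fixed $k$, we learn mixtures of $k$ elliptical distributions in $\R^d$ to total variation error $\eps$ in time polynomial in $d$ and $1/\eps$. Each component has its own unknown, nonparametric radial law, subject only to mild tail and regularity bounds. The components need not have a mean, and nothing is assumed about their weights, separation or condition numbers.

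As special cases we obtain what are, to our knowledge, the first polynomial time algorithms for arbitrary mixtures of multivariate Student $t$ distributions with at least one degree of freedom, and for arbitrary mixtures of elliptical log-concave distributions. We also prove that mixtures of $k$ elliptical distributions with unrestricted radial laws are identifiable when $d>4k$. Finally, we show that some structure is necessary: if one-way functions exist, then efficient agnostic learnability of a class does not imply efficient learnability of its $2$-mixtures.
\end{abstract}

\section{Introduction}

Mixture models are a standard way to describe data that come from several populations. The basic algorithmic problem about them is the following.
\begin{quote}
Using independent draws from a mixture $g$ of $k$ unknown members of a class $\fcal$, compute in polynomial time a density whose total variation distance from $g$ is at most $\eps$.
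\end{quote}
If running time is ignored, this problem has a generic solution. Ashtiani, Ben-David and Mehrabian~\cite{ABM} turn any learner for $\fcal$ into a learner for its mixtures, by trying every assignment of sample points to components. Their reduction treats parametric classes, such as Gaussians, and nonparametric ones, such as log-concave densities, in the same way. It takes exponential time, and they single out polynomial time algorithms as an important remaining question.

For Gaussians and fixed $k$, such algorithms are known even when the components overlap~\cite{MV,BS}. They use the fact that the moments of a Gaussian are explicit polynomials in finitely many parameters. In practice one is often willing to believe that clusters are ellipsoidal, but not that their densities decay exactly like $e^{-r^2/2}$. This is the reason for the popularity of mixtures of $t$ distributions~\cite{PM}. Dropping the assumption on the decay leads to densities of the form
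\begin{equation}\label{eq:model}
g(x)=\sum_{j=1}^k w_j\,\varphi_j\big((x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j)\big),
\end{equation}
in which the functions $\varphi_j$ are unknown and unrelated to each other. This model has infinitely many parameters, and $g$ may have no finite moments. It is not clear in advance that $g$ even determines the $\mu_j$ and the shapes of the $\Sigma_j$.

We show that \eqref{eq:model} can be learned in polynomial time for every fixed $k$. Like the algorithm of~\cite{ABM}, ours builds a list of candidates and then selects one of them. The new part is a list of \emph{polynomial} size that contains the center and the scatter matrix of every significant component. It is constructed without any model for the $\varphi_j$.

\subsection{Our Results}

Our main result, Theorem~\ref{thm:main}, learns mixtures of $k$ elliptical distributions in time $(dB/\eps)^{C(k)}$. The parameter $B$ controls the tails and the roughness of the radial laws. It does not depend on the centers or the scatter matrices, so the theorem is affine invariant. The output is again a mixture of $k$ elliptical densities. The list of centers and scatter matrices is provided by Theorem~\ref{thm:list}, which needs only the tail bound. It therefore also covers singular components, such as distributions on the surfaces of ellipsoids.

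For the usual families, $B=O(d)$. Theorem~\ref{thm:scale} treats Gaussian scale mixtures, which include Student $t$, Cauchy, Laplace and elliptical stable distributions. Theorem~\ref{thm:logconcave} treats all elliptical log-concave distributions, with no further hypothesis. Components of different types may appear in the same mixture, and the types are not given to the algorithm.

The proofs rest on one algebraic fact, Lemma~\ref{lem:operator}. Given quadratic polynomials $p_1,\dots,p_K$ in more than $2K$ variables, there is a differential operator that annihilates \emph{every} function of each of $p_2,\dots,p_K$, and maps $\varphi(p_1)$ to a polynomial multiple of a single derivative $\varphi^{(n)}(p_1)$. The operator is built from a complex direction that is isotropic for all the quadratics at once. It implies that the model \eqref{eq:model} is identifiable when $d>4k$ (Theorem~\ref{thm:ident}). To obtain an algorithm, we combine it with a property of high dimension. In a low-dimensional marginal of any high-dimensional elliptical distribution, the function $\varphi$ is many times differentiable and its derivatives alternate in sign. As a result, finitely many derivatives of the marginal densities at one sample point reveal the component that produced this point.

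Theorem~\ref{thm:hard} complements these results. It shows that the reduction of~\cite{ABM} cannot be made efficient for general classes, even for $k=2$.

\subsection{Related Work}

The computational study of distribution learning began with~\cite{Kearns}; for the statistical theory see~\cite{DL}. The generic bounds of~\cite{ABM} were sharpened for Gaussian mixtures in~\cite{ABHLMP}, again by an exponential time algorithm.

Polynomial time learning of Gaussian mixtures without separation is due to Kalai, Moitra and Valiant~\cite{KMV}, Moitra and Valiant~\cite{MV}, and Belkin and Sinha~\cite{BS}. Later work added robustness~\cite{LM,BDJKKV}, and improved the dependence on $k$ for well-conditioned components~\cite{CKS,CK}. Belkin and Sinha also treat, in fixed dimension, parametric families whose moments are polynomials in the parameters. None of these results allows unknown radial laws or infinite moments. We borrow three ideas from this line of work. Assembling parameters from coordinate projections, and obtaining polynomial stability from semialgebraicity, come from~\cite{BS}. Splitting the sample along a direction in which some component is thin comes from~\cite{MV}.

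Algorithms for mixtures of log-concave or heavy-tailed distributions in high dimension have mostly assumed that the components are far apart~\cite{KSV,DHKS}. A recent exception is~\cite{KKLZ}, which recovers the centers of spherical components with slowly decaying characteristic functions. Its running time is polynomial in $k$ as well, but it does not address unknown scatter matrices.

Holzmann, Munk and Gneiting~\cite{HMG} proved identifiability of elliptical mixtures when the $\varphi_j$ belong to a given parametric family satisfying suitable conditions. For univariate mixtures of two or three translates of one unknown symmetric density, see~\cite{BMV,HWH}. Identifiability of a nonparametric mixture does not by itself give polynomial bounds, as the lower bound of~\cite{AT} shows. Removing terms of a sum by differentiation is a classical device for ridge functions~\cite{DS}, and Liu and Moitra~\cite{LM} use differential operators to isolate Gaussian components. Lemma~\ref{lem:operator} is an analogue for arbitrary functions of quadratics.

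\section{The Formal Framework}

Throughout, $d\ge2$, $B\ge 2$ and $\eps,\delta\in(0,1/2)$. We measure error in the $L_1$ distance $\|f-g\|_1$, which is twice the total variation distance. For a class $\fcal$, we write $\fcal^k$ for the set of convex combinations of $k$ of its members, and $\opt(\fcal,g)=\inf_{f\in\fcal}\|f-g\|_1$. A learner is \emph{$C$-agnostic} if, for every $g$, its output is within $C\cdot\opt(\fcal,g)+\eps$ of $g$ with probability $1-\delta$. It is \emph{proper} if its output lies in $\fcal$.

The notation $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the largest absolute value of an entry or coefficient. The number $k$ is fixed. Constants in $O(\cdot)$, and constants and exponents in $\poly(\cdot)$, may depend on $k$ only. Running time counts sample points and operations on real numbers.

\begin{definition}[Elliptical distribution]
Let $\mu\in\R^d$, let $\Sigma$ be positive definite, and let $\nu$ be a probability measure on $(0,\infty)$. Then $\El(\mu,\Sigma,\nu)$ is the law of $\mu+R\,\Sigma^{1/2}U$, where $R\sim\nu$ and $U$ is an independent uniform point on the unit sphere. We call $\mu$ the \emph{center}, $\Sigma$ the \emph{scatter matrix}, and $\nu$ the \emph{radial law}. The \emph{shape} is the pair $(\mu,\Sigma/\Sigma_{11})$.
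\end{definition}

\begin{definition}[Tight and regular radial laws]
The law of $R$ is \emph{$B$-tight} if $\Pr\{R\notin[1/t,t]\}\le B/t$ for all $t\ge1$. It is \emph{$B$-regular} if, in addition, $\log R$ has a density whose variation, as a function on $\R$, is at most $B$. We let $\fcal_{d,B}$ be the class of all $\El(\mu,\Sigma,\nu)$ on $\R^d$ with $\nu$ being $B$-regular and $\mu,\Sigma$ arbitrary.
\end{definition}

\begin{definition}[Accurate pair]
A pair $(\widehat\mu,\widehat\Sigma)$ is \emph{$\eps$-accurate} for $(\mu,\Sigma)$ if
\[
\|\Sigma^{-1/2}(\widehat\mu-\mu)\|\le\eps
\quad\text{and}\quad
\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-\mathrm{Id}\|\le\eps .
\]
\end{definition}

Both $\fcal_{d,B}$ and the notion of accuracy are invariant under affine changes of coordinates.

\section{Learning Mixtures of Elliptical Distributions}

\begin{theorem}\label{thm:main}
For every $k$ there is an algorithm that, given $d,B,\eps,\delta$ and samples from any $g\in\fcal_{d,B}^k$, runs in time $\poly(d,B,1/\eps,\log(1/\delta))$ and outputs a mixture $\widehat g$ of $k$ elliptical densities such that $\|\widehat g-g\|_1\le\eps$ with probability at least $1-\delta$. The density $\widehat g$ can be evaluated and sampled in polynomial time.
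\end{theorem}

Most of the work goes into the following statement.

\begin{theorem}\label{thm:list}
For every $k$ there is an algorithm $\textsc{Shapes}_k$, with running time $\poly(dB/\eps)$, that has the following property. Given samples from $g=\sum_{j=1}^k w_j\El(\mu_j,\Sigma_j,\nu_j)$, where all $\nu_j$ are $B$-tight, it outputs a list of pairs. For each $j$ with $w_j\ge\eps$, with probability at least $1/2$ the list contains a pair that is $\eps$-accurate for $(\mu_j,\Sigma_j)$.
\end{theorem}

Identifiability needs no assumption on the radial laws.

\begin{theorem}\label{thm:ident}
Let $d>4k$. A distribution on $\R^d$ can be written in at most one way, up to order, as a mixture of at most $k$ elliptical distributions with positive weights and distinct shapes.
\end{theorem}

A few comments are in order.
\begin{enumerate}
\item Theorem~\ref{thm:main} needs some conditions on the radial laws, already for $k=1$. Neither all densities on an interval, nor all smooth densities with unbounded spread, can be learned in $L_1$ from finitely many samples.
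\item The exponent of the running time must grow with $k$ for statistical query algorithms, because of the $d^{\Omega(k)}$ lower bound for Gaussian mixtures~\cite{DKS}. Our exponent comes from real algebraic geometry and is far larger. We make no attempt to estimate it.
\item The components of $\widehat g$ are constant on thin ellipsoidal shells. They need not belong to the same named family as the components of $g$.
\end{enumerate}

The rest of this section proves the three theorems. We fix the constants
\[
K=2k,\qquad m=2K+1,\qquad n=2^{K-1},\qquad N=4n .
\]
Note that $n$ is even.

\subsection{Isolating One Component}

\begin{lemma}\label{lem:operator}
Let $p_1,\dots,p_K$ be real quadratic polynomials in at least $2K+1$ variables, with positive definite quadratic parts. Suppose that no $p_l$ with $l\ge2$ has the form $\lambda p_1+c$. Then there are a linear differential operator $\mathcal D$ of order at most $2n$, with complex polynomial coefficients, and a nonzero complex polynomial $\Delta$ of degree at most $2n$, such that
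\begin{equation}\label{eq:isolate}
\mathcal D\sum_{j=1}^K\varphi_j(p_j)=\Delta\cdot\varphi_1^{(n)}(p_1)
\end{equation}
for all smooth $\varphi_1,\dots,\varphi_K$. Moreover, $\Delta$ is constant along some real direction $v\neq0$.
\end{lemma}

\begin{proof}
For a real or complex vector $u$ write $\partial_u=\sum_iu_i\,\partial/\partial x_i$. Let $Q_j$ be the Hessian of $p_j$.

\emph{Two directions.} We first choose a real $v\ne0$ such that no $\partial_vp_l$ with $l\ge2$ is a scalar multiple of $\partial_vp_1$. For a given $l$, the bad vectors $v$ form an algebraic set. If this set were the whole space, then the linear map $v\mapsto\partial_vp_l$ would be pointwise proportional to the injective linear map $v\mapsto\partial_vp_1$, and hence a constant multiple of it. This would give $p_l=\lambda p_1+c$. So a generic $v$ works.

Next choose a complex vector $\zeta\neq0$ with
\[
\zeta^TQ_j\zeta=0\quad\text{and}\quad\zeta^TQ_jv=0\qquad\text{for all } j\in[K].
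\]
This is possible because $2K$ homogeneous equations in more than $2K$ complex unknowns have a nonzero solution. Since $v^TQ_1v>0$, the vectors $\zeta$ and $v$ are linearly independent.

The affine functions $a_j=\partial_\zeta p_j$ and $b_j=\partial_vp_j$ satisfy $\partial_\zeta a_j=\partial_va_j=\partial_\zeta b_j=0$. Define
\[
W_l=a_l\partial_v-b_l\partial_\zeta,\qquad \Delta_{lj}=W_lp_j=a_lb_j-b_la_j .
\]
Then $\Delta_{ll}=0$. We claim that $\Delta_{l1}\ne0$ for $l\ge2$. The linear parts $Q_1\zeta$ and $Q_1v$ of $a_1$ and $b_1$ are independent, so the irreducible polynomial $b_1$ does not divide $a_1$. An identity $a_lb_1=b_la_1$ would therefore force $b_1$ to divide $b_l$, contrary to the choice of $v$.

\emph{Symbols.} Consider an expression $\sum_iP_i(x)\varphi_j^{(i)}(p_j)$, where the $P_i$ are polynomials with $\partial_\zeta P_i=0$. Represent it by its \emph{symbol} $S_j=\sum_iP_i(x)z^i$. By the chain rule, $W_l$ and $\partial_\zeta$ preserve this form, and they act on symbols by
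\begin{equation}\label{eq:symbol}
W_l:\ S_j\mapsto a_l\,\partial_vS_j+z\,\Delta_{lj}S_j,
\qquad\qquad
\partial_\zeta:\ S_j\mapsto z\,a_jS_j .
\end{equation}
Choose linear coordinates $(t,y)$ in which $\partial_v=\partial/\partial t$, and view symbols as polynomials in $t$ over $\mathbb C[y,z]$. The $a_l$ do not involve $t$, and each $\Delta_{lj}$ has $t$-degree at most one. So one application of any $W_l$ raises the $t$-degree of a symbol by at most one, and its total degree in $x$ by at most two.

\emph{Elimination.} Initially all symbols equal $1$. Apply $W_2$ once, then $W_3$ twice, and in general $W_l$ exactly $2^{l-2}$ times, up to $l=K$. This makes $n-1$ steps. When we reach $W_l$, the symbol $S_l$ has $t$-degree less than $2^{l-2}$. As $W_l$ acts on $S_l$ by $a_l\partial/\partial t$, this symbol is annihilated. Thus only $S_1$ survives.

Consider the effect of one step on $S_1$. The first term in \eqref{eq:symbol} has smaller $t$-degree than $S_1$, and the second does not, because $\Delta_{l1}\neq 0$. So the leading $t$-coefficient of $S_1$ is multiplied by $z$ times a nonzero polynomial in $y$. After all $n-1$ steps, $S_1$ has some $t$-degree $e\le n-1$, and its leading coefficient is $z^{n-1}P(y)$ with $P\ne0$. Now apply $W_1$ exactly $e$ times, and then $\partial_\zeta$ once. The symbol becomes $z^n\Delta$, where $\Delta=e!\,a_1^{e+1}P$ is nonzero and does not involve $t$.

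We applied at most $2n-1$ first-order operators. Since $\deg P\le 2(n-1)-e$, we also have $\deg\Delta\le2n-1$.
\end{proof}

The lemma also applies to sums of fewer than $K$ terms, by adding terms with $\varphi_l=0$. For a shape $\theta=(\mu,\Sigma)$, where $\Sigma_{11}=1$, put
\[
p_\theta(x)=(x-\mu)^T\Sigma^{-1}(x-\mu).
\]
If $p_{\theta'}=\lambda p_\theta+c$, then the centers agree and the matrices are proportional, so $\theta'=\theta$. Hence the hypothesis of the lemma holds whenever the first shape differs from all the others.

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Subtract two representations and collect the terms of equal shape. This gives $\sum_j\lambda_j=0$, with at most $K$ terms, where each $\lambda_j$ is a finite signed elliptical measure and the shapes $\theta_j$ are distinct. By symmetry it suffices to prove that $\lambda_1=0$.

Away from the centers, each $p_j=p_{\theta_j}$ has nonzero gradient, and $\lambda_j$ is the pullback $\varphi_j(p_j)$ of a Schwartz distribution $\varphi_j$ on $(0,\infty)$. The chain rule holds for such pullbacks, so \eqref{eq:isolate} gives $\Delta\cdot\varphi_1^{(n)}(p_1)=0$ away from the centers. Let $t>0$. The lines in direction $v$ that meet the ellipsoid $\{p_1=t\}$ cover an open set, so $\Delta$ does not vanish identically on this ellipsoid. Looking near a point of the ellipsoid that is neither a zero of $\Delta$ nor a center, we find that $\varphi_1^{(n)}=0$ near $t$. Thus $\varphi_1$ is a polynomial. Since $\lambda_1$ is finite and has no atom at its center, $\lambda_1=0$.
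\end{proof}

\subsection{A Finite and Stable Version}

We now work in $\R^m$ and keep only finitely many derivatives of each $\varphi_j$. For $L\ge2$, an \emph{$L$-term} is a pair $(\theta,c)$, where $\theta=(\mu,\Sigma)$ is a shape in $\R^m$, $c=(c_0,\dots,c_N)$, and
\[
\|\mu\|_\infty\le L,\qquad L^{-1}\mathrm{Id}\preceq\Sigma\preceq L\,\mathrm{Id},\qquad\|c\|_\infty\le L,\qquad c_n\ge0 .
\]
Its \emph{jet} is the Taylor polynomial of degree $N$ at the origin of $\varphi(p_\theta(x))$, where $\varphi$ is any function with $\varphi^{(i)}(p_\theta(0))=c_i$ for $i\le N$. The coefficients of the jet are rational functions of $(\theta,c)$. An \emph{$L$-model} is a $k$-tuple of $L$-terms, and its jet is the sum of their jets.

\begin{lemma}\label{lem:stable}
There is a constant $C_1=C_1(k)$ with the following property. Let $L\geq 2$, and let $(\theta_j,c_j)_{j\in[k]}$ and $(\theta'_l,c'_l)_{l\in[k]}$ be $L$-models whose jets satisfy $\|J-J'\|_\infty\le L^{-C_1}$. Then for every $j$ with $c_{j,n}\ge1/L$ there is an $l$ with
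\[
\|\theta_j-\theta'_l\|_\infty<1/L\quad\text{and}\quad c'_{l,n}>c_{j,n}/2k .
\]
\end{lemma}

\begin{proof}
We may take $j=1$. Let $\mathcal Z_L$ be the set of pairs of $L$-models such that $c_{1,n}\ge1/L$ and, for every $l$, either $\|\theta_1-\theta'_l\|_\infty\ge1/L$ or $c'_{l,n}\le c_{1,n}/2k$. This set is compact and increases with $L$.

We claim that $J\ne J'$ on $\mathcal Z_L$. Realize every term by a polynomial $\varphi$, subtract the second model from the first, and merge all terms of shape $\theta_1$ into one term $\psi(p_{\theta_1})$. Call the resulting function $u$. The sign condition on $c_n$ and the definition of $\mathcal Z_L$ give
\[
\psi^{(n)}(p_{\theta_1}(0))\ge c_{1,n}-k\cdot c_{1,n}/2k>0 .
\]
By Lemma~\ref{lem:operator}, $\mathcal Du=\Delta\cdot\psi^{(n)}(p_{\theta_1})$, so $\mathcal Du$ has a nonzero Taylor coefficient of degree at most $2n$. Since $\mathcal D$ has polynomial coefficients and order at most $2n$, the function $u$ has a nonzero Taylor coefficient of degree at most $4n=N$. This proves the claim.

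Let $\omega(L)$ be the minimum of $\min\{1,\|J-J'\|_\infty\}$ on $\mathcal Z_L$, or $1$ if $\mathcal Z_L$ is empty. Then $\omega$ is positive and nonincreasing on $[2,\infty)$, and it is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function of one variable is bounded by a power of its argument for all large arguments~\cite[Section~2.6]{BCR}. Applying this to $1/\omega$ and using monotonicity, we find $C_1$ with $\omega(L)>L^{-C_1}$ for all $L\ge2$.
\end{proof}

\subsection{Mixtures with Well-Conditioned Marginals}

For an affine function $\ell(x)=v^Tx+b$, define its \emph{spread} on component $j$ by
\[
\spr_j(\ell)=|\ell(\mu_j)|+\|\Sigma_j^{1/2}v\| .
\]
This is a norm on affine functions. The following estimate is proved in the appendix.

\begin{lemma}\label{lem:anti}
There is an absolute constant $C_0\geq 1$ such that, if $\nu_j$ is $B$-tight and $X\sim\El(\mu_j,\Sigma_j,\nu_j)$, then for all $\ell\neq0$ and $t\ge1$,
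\[
\Pr\big\{\spr_j(\ell)/t<|\ell(X)|\le t\spr_j(\ell)\big\}\ge1-C_0dB\,t^{-1/4}.
\]
\end{lemma}

\begin{lemma}\label{lem:conditioned}
Let $g$ be as in Theorem~\ref{thm:list}, let $L_0\ge 2$, and let $\eta\in(0,1)$. Suppose that for every $j$ we have $w_j\ge1/L_0$ and $\|\mu_j\|\le L_0$, and that all principal submatrices of $\Sigma_j$ of order at most $m$ have their eigenvalues in $[1/L_0,L_0]$. Then in time $\poly(dBL_0/\eta)$ one can compute a list of pairs $(\widehat\mu,\widehat\Sigma)$, with $\widehat\Sigma$ symmetric, such that for each $j$, with probability at least $1/2$, some pair is within $\eta$ of $(\mu_j,\Sigma_j)$ in every entry.
\end{lemma}

\begin{proof}
If $d$ is below a constant $d_0(k)$, output a grid of all possible pairs. So we may assume that $d$ is large in terms of $k$. We prove the claim for $j=1$. In this proof, $\poly$ with no argument means $\poly(dBL_0)$, and $I$ ranges over the $m$-element subsets of $[d]$ that contain the index $1$. A subscript $I$ denotes restriction to these coordinates. Let $\theta_j$ be the shape of component $j$, and let $\sigma_j=(\Sigma_j)_{11}$. Since $1\in I$, the restriction $\theta_{j,I}$ is a shape in $\R^m$.

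\emph{Step 1: the marginals.} The rows of $\Sigma_j^{1/2}$ indexed by $I$ form a matrix $\Sigma_{j,I}^{1/2}O_{j,I}$, where $O_{j,I}$ has orthonormal rows. The vector $O_{j,I}U$ has density $\kappa(1-\|y\|^2)_+^\alpha$ on $\R^m$, where
\[
\alpha=\frac{d-m-2}{2}\ge N+2,\qquad
\kappa=\frac{\Gamma(d/2)}{\pi^{m/2}\,\Gamma((d-m)/2)}\in[1,d^m].
\]
So the marginal of $g$ on $I$ has density $g_I=\sum_j\varphi_{j,I}(p_{\theta_{j,I}})$, where for $t>0$ and $0\le i\le N+1$,
\begin{equation}\label{eq:derivative}
(-1)^i\varphi_{j,I}^{(i)}(t)=
\frac{w_j\,\kappa\,\alpha(\alpha-1)\cdots(\alpha-i+1)}{\sigma_j^i\sqrt{\det\Sigma_{j,I}}}\;
\E_{R\sim\nu_j}\Big[R^{-m-2i}\Big(1-\frac{t}{\sigma_jR^2}\Big)_+^{\alpha-i}\Big].
\end{equation}
The integrand vanishes unless $R^2>t/\sigma_j$. This justifies differentiating under the expectation, and shows that $|\varphi_{j,I}^{(i)}(t)|\le\poly$ whenever $t\ge1/\poly$. Also $\varphi_{j,I}^{(n)}\ge0$, because $n$ is even.

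\emph{Step 2: a good point.} Call a sample point $x^0$ \emph{good} if it comes from component~1, say $x^0=\mu_1+R_0\Sigma_1^{1/2}U_0$, and
\begin{enumerate}
\item[(i)] $R_0$ is at most a fixed median of $\nu_1$, and in particular $R_0\le4B$;
\item[(ii)] $\|O_{1,I}U_0\|^2\le C_2(\log d)/d\le1/2$ for all $I$;
\item[(iii)] the first coordinates of $x^0$ and $\mu_j$ differ by at least $1/\poly$, for all $j$.
\end{enumerate}
For a point from component~1, condition (i) has probability at least $1/2$. For a unit vector $e$ we have $\Pr\{|e^TU|>u\}\le2e^{-du^2/2}$, so by a union bound (ii) has probability at least $0.99$ for a suitable $C_2=C_2(k)$. By Lemma~\ref{lem:anti}, (iii) has probability at least $0.99$ for a suitable polynomial. Hence among $\lceil10L_0\rceil$ sample points there is a good one with probability at least $0.9$. The algorithm tries them all.

Fix a good point and translate it to the origin. This moves each center by at most $\poly$. By (iii) and Step~1, all derivatives of $g_I$ of order at most $N+1$ are bounded by $\poly$ on a ball of radius $1/\poly$ around the origin.

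Let $t=p_{\theta_{1,I}}(0)=\sigma_1R_0^2\|O_{1,I}U_0\|^2$. By (i) and tightness, $R\sim\nu_1$ lies in $[R_0,4B]$ with probability at least $1/4$. For such $R$, condition (ii) gives
\[
\Big(1-\frac{t}{\sigma_1R^2}\Big)^{\alpha-n}\ge\Big(1-\frac{C_2\log d}{d}\Big)^{d/2}\ge d^{-C_2}.
\]
So \eqref{eq:derivative} yields $\varphi_{1,I}^{(n)}(t)\ge1/\poly$. We can therefore fix in advance a number $L=\poly(dBL_0/\eta)$, with $L\ge10L_0/\eta$, such that the following holds for every $I$. The Taylor polynomial $J_I$ of $g_I$ of degree $N$ at the origin is the jet of an $L$-model with shapes $\theta_{1,I},\dots,\theta_{k,I}$ and with $c_{1,n}\ge2k/L$.

\emph{Step 3: solving each marginal.} We estimate the coefficients of $J_I$ from fresh samples, by differentiating a kernel density estimate with a fixed smooth, compactly supported kernel. With $s$ samples and a small bandwidth $h$, each coefficient has bias at most $h\cdot\poly$ and standard deviation $O(h^{-m-N}s^{-1/2})$. So with polynomially many samples, with probability at least $0.9$, all the $J_I$ are estimated within $L^{-C_1}/4$.

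An $L$-model has $O(1)$ parameters, and its jet is a $\poly(L)$-Lipschitz function of them. By searching a net of size $\poly(L)$ we find an $L$-model $(\theta'_l,c'_l)_{l\in[k]}$ whose jet is within $L^{-C_1}/2$ of the estimate. Put $\mathcal L_I=\{\theta'_l:c'_{l,n}\ge1/L\}$. Lemma~\ref{lem:stable}, applied in both directions, shows that in the norm $\|\cdot\|_\infty$,
\begin{enumerate}
\item[(a)] some element of $\mathcal L_I$ is within $1/L$ of $\theta_{1,I}$;
\item[(b)] every element of $\mathcal L_I$ is within $1/L$ of $\theta_{j,I}$ for some $j$.
\end{enumerate}

\emph{Step 4: assembling the marginals.} For each $j\neq1$ pick an entry at which $\|\theta_j-\theta_1\|_\infty$ is attained. These entries involve at most $2k-2$ coordinates. Let $I_0$ be a set of $m-2$ coordinates that contains them and the index $1$. Then
\begin{equation}\label{eq:anchor}
\|\theta_j-\theta_1\|_\infty=\|\theta_{j,I_0}-\theta_{1,I_0}\|_\infty\qquad\text{for all }j .
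\end{equation}
The algorithm guesses $I_0$, and a grid point $\tau$ within $1/L$ of $\theta_{1,I_0}$. There are polynomially many guesses. For each pair of indices $a\le b$, it takes a set $I\supseteq I_0\cup\{a,b\}$ and any $\theta'\in\mathcal L_I$ whose restriction to $I_0$ is within $2/L$ of $\tau$. It copies from $\theta'$ the matrix entry $(a,b)$, and also the entry $a$ of the center if $a=b$. If there is no such $\theta'$, the guess is dropped.

For the correct guess, $\theta'$ exists by (a). By (b), it is within $1/L$ of some $\theta_{j,I}$. Then $\theta_j$ and $\theta_1$ differ by at most $4/L$ on $I_0$, and hence everywhere, by \eqref{eq:anchor}. So every copied entry is within $5/L\le\eta/2L_0$ of the corresponding entry of $\theta_1$. Finally we undo the translation, and multiply the matrix by every value of $\sigma_1$ in a grid on $[1/L_0,L_0]$ with spacing $\eta/2L_0^2$.
\end{proof}

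\subsection{Arbitrary Centers and Scatter Matrices}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We use induction on $k$. Let $s\ge1$ bound the number of samples used by $\textsc{Shapes}_{k-1}$ with the same $d,B,\eps$, where $\textsc{Shapes}_0$ returns the empty list. Put
\[
\gamma=\frac{\eps}{100s},\qquad T=\Big(\frac{C_0dB}{\gamma^2}\Big)^4,\qquad\rho=\frac{1}{4\Lambda T^{2k}},
\]
where $\Lambda=\poly(dB/\gamma)$ is determined by \eqref{eq:white} below. The algorithm $\textsc{Shapes}_k$ performs five independent rounds of the procedure in Figure~\ref{fig:alg} and merges their lists. A subroutine that is run on data violating its assumptions is stopped at its time bound. So the running time is $\poly(dB/\eps)$.

\begin{figure}[t]
\begin{tcolorbox}
\begin{enumerate}
\item Run $\textsc{Shapes}_{k-1}$ on samples from $g$.
\item Draw $O(d/\gamma^2)$ points. Change coordinates affinely so that they have mean $0$ and covariance $\mathrm{Id}$ (if this is impossible, go to step~6).
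\item Run the algorithm of Lemma~\ref{lem:conditioned} with $L_0=\rho^{-2}$ and $\eta=\eps\rho^2/d$.
\item Form a set $\mathcal A$ of affine functions of two kinds:\\
(a) $v^Tx+b$, where $(v,b)$ ranges over a $(\rho/\Lambda)$-net of the pairs with $\|v\|=1$, at most $m$ nonzero entries in $v$, and $|b|\le\Lambda$;\\
(b) $v^T(x-\widehat\mu)$, where $(\widehat\mu,\widehat\Sigma)$ was found in step~3 and $v$ is a unit eigenvector for the least eigenvalue of $\widehat\Sigma$.
\item For each $\ell\in\mathcal A$ and $i\in[k]$, draw $\lceil10s/\eps\rceil$ points and split them according to whether $|\ell(x)|\le T^{1-2i}/\Lambda$. Run $\textsc{Shapes}_{k-1}$ on the first $s$ points of each part that has at least $s$ points.
\item Output all pairs with positive definite $\widehat\Sigma$ found in steps 1, 3 and 5, in the original coordinates.
\end{enumerate}
\end{tcolorbox}
\caption{One round of $\textsc{Shapes}_k$. Every step uses fresh samples.}
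\label{fig:alg}
\end{figure}

Fix $j$ with $w_j\ge\eps$. It suffices to show that one round finds an $\eps$-accurate pair for component $j$ with probability at least $1/6$.

Suppose first that some component has weight less than $\gamma$. It contributes no point to step~1, except with probability $0.01$. Removing it only increases the weight of component $j$, so step~1 succeeds with probability at least $0.49$. From now on we assume that all weights are at least $\gamma$.

\emph{The change of coordinates.} Let $t_0=(2C_0dB)^4$, and let $s_0$ be the number of points in step~2. By Lemma~\ref{lem:anti}, for every $\ell\ne0$ the set $\{x:|\ell(x)|\ge\max_l\spr_l(\ell)/t_0\}$ has probability at least $\gamma/2$ under $g$. These sets are unions of two halfspaces, so they form a family of VC-dimension $O(d)$. By uniform convergence, with probability at least $0.99$ every one of them contains one of the $s_0$ points. With probability at least $0.99$, all $s_0$ points also have radius $R\le100Bs_0$, and then they satisfy $|\ell(x)|\le100Bs_0\max_l\spr_l(\ell)$ for all $\ell$. Assume that both events hold. Then the root mean square of $\ell$ over the points is within a factor $\Lambda=\poly(dB/\gamma)$ of $\max_l\spr_l(\ell)$. In particular the sample covariance is invertible, and in the new coordinates every $\ell(x)=v^Tx+b$ satisfies
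\begin{equation}\label{eq:white}
\Lambda^{-1}\|(v,b)\|\le\max_l\spr_l(\ell)\le\Lambda\|(v,b)\| .
\end{equation}
It follows that $\|\mu_l\|\le\Lambda$ and $\Sigma_l\preceq\Lambda^2\mathrm{Id}$ for all $l$.

\emph{Case 1: $\Sigma_l\succeq\rho^2\mathrm{Id}$ for all $l$.} Then Lemma~\ref{lem:conditioned} applies. With probability at least $1/2$, step~3 finds a pair with $\|\widehat\mu-\mu_j\|\le\eps\rho^2$ and $\|\widehat\Sigma-\Sigma_j\|\le\eps\rho^2$. This pair is $\eps$-accurate.

\emph{Case 2: some $\Sigma_l$ has an eigenvalue below $\rho^2$.} We claim that, with probability at least $1/2$, the set $\mathcal A$ contains a function $\ell$ with $\min_l\spr_l(\ell)\le3\rho$.

Suppose that a principal submatrix of order at most $m$ of some $\Sigma_l$ has an eigenvalue below $\rho^2$, with unit eigenvector $v$. Then $v^T(x-\mu_l)$ has spread less than $\rho$ on component $l$. By \eqref{eq:white}, the nearest function of kind (a) has spread at most $2\rho$ on it. If there is no such submatrix, then Lemma~\ref{lem:conditioned} applies. Take $l$ such that $\Sigma_l$ has an eigenvalue below $\rho^2$. With probability at least $1/2$, step~3 finds a pair with $\|\widehat\mu-\mu_l\|\le\rho$ and $\|\widehat\Sigma-\Sigma_l\|\le\rho^2$. The corresponding function of kind (b) has $v^T\Sigma_lv\le3\rho^2$, so its spread on component $l$ is at most $(1+\sqrt3)\rho$. This proves the claim.

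For this $\ell$, one of the $k$ spreads is at most $3\rho$, and by \eqref{eq:white} another is at least $1/\Lambda$. The $k$ disjoint intervals $(T^{-2i}/\Lambda,\,T^{2-2i}/\Lambda)$, for $i\in[k]$, lie between these two values. So one of them contains no spread. It divides the components into two nonempty groups, each with at most $k-1$ members. By Lemma~\ref{lem:anti} and the choice of $T$, the threshold $T^{1-2i}/\Lambda$ sends a sample point to the wrong group with probability at most $\gamma^2$. Thus all $\lceil 10s/\eps\rceil$ points are sent to the correct groups, except with probability $0.01$. The group of component $j$ has weight at least $\eps$, so by Chebyshev's inequality it contributes at least $s$ points, except with probability $0.13$. The points from this group are independent draws from a mixture of at most $k-1$ components, in which component $j$ has weight at least $\eps$. By induction, step~5 succeeds with probability at least $0.5-0.14$.

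In every case, the round succeeds with probability at least $0.98\cdot0.5\cdot0.36>1/6$.
\end{proof}

\subsection{From Shapes to Densities}

Once the shapes are known, fitting the radial laws is a convex problem. We use two standard tools. The first is proved in the appendix.

\begin{lemma}\label{lem:fit}
Let $u_1,\dots,u_M$ be densities that we can evaluate, and suppose that $g$ is within $L_1$ distance $\xi\le1/4$ of their convex hull. In time $\poly(M,1/\xi,\log(1/\delta))$ one can find, with probability at least $1-\delta$, a convex combination of the $u_i$ within $L_1$ distance $O(\sqrt{\xi\log(M/\xi)})$ of $g$.
\end{lemma}

The second is the minimum distance estimate~\cite[Theorem~6.3]{DL}, in which the probabilities that the candidates give to the sets $\{f_i>f_j\}$ are estimated by sampling.

\begin{theorem}\label{thm:select}
Given densities $f_1,\dots,f_M$ that we can evaluate and sample, and samples from $g$, one can find in time $\poly(M,1/\eps,\log(1/\delta))$ an index $j$ such that, with probability at least $1-\delta$, $\|f_j-g\|_1\le3\min_i\|f_i-g\|_1+\eps$.
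\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a small constant $c>0$, put
\[
\xi=\Big(\frac{c\,\eps}{kdB}\Big)^4,\qquad t=\frac B\xi,\qquad h=\frac{\xi}{dB},\qquad\eta=\frac{\xi h}{kt}.
\]
The \emph{shells} of a pair $(\mu,\Sigma)$ are the sets
\[
\big\{x:\ ih\le\log\|\Sigma^{-1/2}(x-\mu)\|<(i+1)h\big\},\qquad i\in\mathbb Z,\quad|i|\le\lceil(\log t)/h\rceil .
\]
The uniform density on a shell is elliptical, and it is easy to evaluate and to sample.

First, each $\El(\mu,\Sigma,\nu)\in\fcal_{d,B}$ is within $O(\xi)$ of a convex combination of the uniform densities on its own shells. Indeed, for fixed $(\mu,\Sigma)$, the $L_1$ distance between two elliptical distributions equals the $L_1$ distance between the laws of $\log R$. Averaging the density of $\log R$ over each interval $[ih,(i+1)h)$ costs at most $Bh$, by the bound on its variation. Under the uniform distribution on a shell, $\log R$ has density proportional to $e^{dy}$ on such an interval, and passing to this density costs $O(dh)$. Discarding the intervals outside the range and renormalizing costs at most $2\xi$, by tightness.

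Second, let $(\widehat\mu,\widehat\Sigma)$ be $\eta$-accurate for $(\mu,\Sigma)$. The radii $r=\|\Sigma^{-1/2}(x-\mu)\|$ and $\widehat r=\|\widehat\Sigma^{-1/2}(x-\widehat\mu)\|$ satisfy $|r-\widehat r|=O(\eta)(1+r)$. On the shells of either pair we have $r,\widehat r=\Omega(1/t)$, and so $|\log r-\log\widehat r|=O(\eta t)=O(\xi h)$. The symmetric difference of two corresponding shells therefore lies in two layers of logarithmic width $O(\xi h)$ around the boundary of the first shell. Since $dh\le1$, its relative volume is $O(\xi)$. So the two uniform densities are within $O(\xi)$ of each other.

Run $\textsc{Shapes}_k$ with accuracy $\eta$ a total of $O(\log(k/\delta))$ times, and merge the lists. With probability at least $1-\delta/3$, the result contains an $\eta$-accurate pair for every component of weight at least $\eta$. The other components have total weight at most $\xi$. Hence, for some $k$-tuple of pairs from the list, $g$ is within $O(\xi)$ of the convex hull of the uniform densities on their shells. There are $M=\poly(1/\xi)$ of these densities.

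Apply Lemma~\ref{lem:fit} to every $k$-tuple from the list. This gives polynomially many candidates, each a mixture of $k$ elliptical densities. With probability at least $1-\delta/3$, the candidate of the correct tuple is within $O(\sqrt{\xi\log(1/\xi)})\le\eps/6$ of $g$, provided that $c$ is small enough. Theorem~\ref{thm:select}, with parameters $\eps/2$ and $\delta/3$, then selects a candidate within $\eps$ of $g$.
\end{proof}

\section{Learning Mixtures of Heavy-Tailed Distributions}

Call an elliptical distribution \emph{unimodal} if its density is a nonincreasing function of $\|\Sigma^{-1/2}(x-\mu)\|$. For such distributions only tightness has to be checked.

\begin{lemma}\label{lem:unimodal}
For a unimodal elliptical distribution on $\R^d$, the variable $\log R$ has a density of variation at most $2d$.
\end{lemma}

\begin{proof}
By the layer cake formula, the distribution is an average of uniform distributions on the ellipsoids $\{\|\Sigma^{-1/2}(x-\mu)\|\le r\}$. For each of these, $\log R$ has density $d\,e^{d(y-\log r)}$ on $y\le\log r$, whose variation is $2d$. Averaging does not increase the variation.
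\end{proof}

A \emph{Gaussian scale mixture} is the law of $\mu+S\,\Sigma^{1/2}Z$, where $Z$ is a standard Gaussian vector and $S>0$ is an independent scalar.

\begin{theorem}\label{thm:scale}
Mixtures of $k$ Gaussian scale mixtures in $\R^d$, whose scales $S$ have arbitrary unknown $B$-tight laws, can be learned in time $\poly(d,B,1/\eps,\log(1/\delta))$. In particular, time $\poly(d,1/\eps,\log(1/\delta))$ suffices if each component is Gaussian, symmetric Laplace, Student $t$ with at least one degree of freedom, or elliptical stable with index at least one.
\end{theorem}

\begin{proof}
A Gaussian scale mixture is unimodal and elliptical, with $R=S\|Z\|$. Conditioning on $Z$ gives
\[
\Pr\{R\notin[1/t,t]\}\le\frac Bt\big(\E\|Z\|+\E\|Z\|^{-1}\big)\le\frac{B(\sqrt d+2)}{t}.
\]
So the first claim follows from Lemma~\ref{lem:unimodal} and Theorem~\ref{thm:main}.

In the four examples, $S$ is $3$-tight. This is clear for Gaussians, where $S=1$, and for Laplace distributions, where $S^2$ is exponential with mean $1$. For Student's distribution with $q\ge1$ degrees of freedom, $S^{-2}=\chi_q^2/q$. Markov's inequality gives $\Pr\{S<1/t\}\le1/t^2$, and a Chernoff bound gives $\Pr\{S>t\}\le\min\{1,(\sqrt e/t)^q\}\le\sqrt e/t$. For a stable law of index $\beta\in[1,2)$ we have $\E e^{-\lambda S^2}=\exp(-\lambda^{\beta/2})$. Markov's inequality, applied to $1-e^{-S^2/t^2}$ and to $e^{-t^2S^2}$, gives $\Pr\{S>t\}\le2/t$ and $\Pr\{S<1/t\}\le e^{1-t}\le1/t$.
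\end{proof}

\section{Mixtures of Elliptical Log-Concave Distributions}

For mixtures of general log-concave densities, the sample bound of~\cite{ABM} is exponential in $d$. Under elliptical symmetry the class is still nonparametric, but both the sample size and the running time become polynomial.

\begin{theorem}\label{thm:logconcave}
Mixtures of $k$ arbitrary elliptical log-concave distributions in $\R^d$ can be learned in time $\poly(d,1/\eps,\log(1/\delta))$. This includes mixtures of the uniform distributions on $k$ arbitrary ellipsoids.
\end{theorem}

\begin{proof}
A log-concave density that is symmetric about $\mu$ is nonincreasing along rays from $\mu$, so Lemma~\ref{lem:unimodal} applies. Scale $\Sigma$ to be the covariance matrix. Then $\E R^2=d$, so $\Pr\{R>t\}\le\sqrt d/t$. The first coordinate of $RU$ is log-concave with variance $1$, so its density is at most $1$~\cite[Lemma~5.5]{LV}. Hence $\Pr\{R<1/t\}\le2/t$. Thus every component lies in $\fcal_{d,2d}$, and Theorem~\ref{thm:main} applies.
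\end{proof}

\section{No Efficient Reduction for General Classes}

One might hope to deduce results like these from an efficient version of the reduction in~\cite{ABM}. We show that there is none. The construction adds an error-correcting code to the use of pseudorandom functions in~\cite{Kearns}.

\begin{theorem}\label{thm:hard}
If one-way functions exist, then there are classes $\mathcal G_r$ of distributions on strings of length $\poly(r)$ with the following properties. The class $\mathcal G_r$ has a proper $3$-agnostic learner with running time $\poly(r,1/\eps,\log(1/\delta))$. However, no polynomial time algorithm can, for every $g\in\mathcal G_r^2$, output with probability $2/3$ a sampling circuit whose law is within $L_1$ distance $1/2$ of $g$.
\end{theorem}

\begin{proof}
One-way functions yield a pseudorandom function family $F_s:\{0,1\}^r\to\{0,1\}^r$ with keys $s\in\{0,1\}^r$~\cite{HILL,GGM}. There is also a code $E:\{0,1\}^r\to\{\pm1\}^M$, with $M=\poly(r)$, for which one can encode, and list all messages whose codewords agree with a given word in at least $0.6M$ positions, in polynomial time~\cite{STV}. For $b\in\{\pm1\}$, let $f_{s,b}$ be the law of $(i,\,bE(s)_i,\,x,\,F_s(x))$, where $i\in[M]$ and $x\in\{0,1\}^r$ are uniform and independent. Let $\mathcal G_r$ consist of all the $f_{s,b}$. They can be evaluated and sampled efficiently.

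Write $g(i,\pm1)$ for the marginal law of the first two entries under $g$. The learner estimates each $M(g(i,1)-g(i,-1))$ within $0.02$, and clips the estimate to a number $z_i\in[-1,1]$. It draws a word $y\in\{\pm1\}^M$ with $\E y_i=z_i$, and list-decodes $y$ and $-y$. It repeats this $O(\log(1/\delta))$ times. It then applies Theorem~\ref{thm:select} to all $f_{s,\pm1}$ found in this way, together with one arbitrary member of $\mathcal G_r$.

If $\opt(\mathcal G_r,g)\ge2/3$, then any output is acceptable. Otherwise let $f_{s,b}$ be optimal and let $c=bE(s)$. The total variation distance between $g$ and $f_{s,b}$ is less than $1/3$, so
\[
\frac1M\sum_ic_iz_i\ge\sum_i\min\Big\{\frac1M,g(i,c_i)\Big\}-\sum_ig(i,-c_i)-0.02>\frac23-\frac13-0.02>0.3 .
\]
By Markov's inequality, $y$ agrees with $c$ in at least $0.6M$ positions with probability at least $1/8$. So with high probability $f_{s,b}$ is among the candidates, and the learner is $3$-agnostic.

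In the mixture $(f_{s,1}+f_{s,-1})/2$, the second entry is an independent uniform sign. So samples from it can be generated using only an oracle for $F_s$. A sampler within $L_1$ distance $1/2$ of this mixture produces, with probability at least $3/4-o(1)$, a pair $(x,F_s(x))$ such that $x$ was never queried. For a truly random function this has probability at most $2^{-r}$. Hence a polynomial time learner for $\mathcal G_r^2$ would contradict pseudorandomness.
\end{proof}

\section{Conclusions}

The statistical reduction of~\cite{ABM} has no efficient counterpart for general classes. For elliptical distributions, however, the radial law can be left unspecified, and mixtures of any fixed number of components are still learnable in polynomial time. Thus the polynomial time learnability of Gaussian mixtures does not depend on their moments or on their parametric form.

Three questions remain open. The first is whether the exponent can be made polynomial in $k$. The second is whether our guarantee, which is for the realizable setting, extends to an agnostic one whose error does not depend on the dimension, as is known for Gaussians~\cite{BDJKKV}. The third is whether quadratics can be replaced by convex polynomials of higher degree while the functions $\varphi_j$ remain unknown. Such classes are not closed under taking marginals, so a different algorithm would be needed.

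\appendix

\section{Proofs of Lemmas \ref{lem:anti} and \ref{lem:fit}}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
We may assume that $\spr_j(\ell)=1$ and $t>2$. Then $\ell(X)$ has the law of $a+bRU_1$, where $b\ge0$ and $|a|+b=1$. Except with probability $Bt^{-1/4}$ we have $R\in[t^{-1/4},t^{1/4}]$. Condition on such a value of $R$. Then $|\ell(X)|\le t$.

If $b\le t^{-1/4}/4$, then $|\ell(X)|\ge3/4-1/4>1/t$. Otherwise $bR\ge t^{-1/2}/4$, and the event $|\ell(X)|\le1/t$ confines $U_1$ to an interval of length at most $8t^{-1/2}$. An interval of length $\lambda$ contains $U_1$ with probability $O(\sqrt{d\lambda})$, because $U_1$ has the arcsine law for $d=2$ and has density at most $\sqrt d$ for $d\ge3$. So this event has probability $O(\sqrt d\,t^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $\mathcal W$ be the set of probability vectors $a\in\R^M$ with all $a_i\ge\xi/M$. Write $u_a=\sum_ia_iu_i$ and $\bar u=\sum_iu_i$. Mixing a best convex combination with the uniform weights gives $a^*\in\mathcal W$ with $\|u_{a^*}-g\|_1\le3\xi$.

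Let $F_a(x)=\log(u_a(x)/\bar u(x))$ if $\bar u(x)>0$, and $F_a(x)=0$ otherwise. For $a\in\mathcal W$, this function takes values in $[-\log(M/\xi),0]$. It is concave in $a$, and it is $(M/\xi)$-Lipschitz in $a$ for the norm $\|\cdot\|_\infty$. By Hoeffding's inequality and a union bound over a net of $\mathcal W$, polynomially many samples estimate $\E_gF_a$ within $\xi$ for all $a\in\mathcal W$ at once, with probability at least $1-\delta$. Projected gradient ascent maximizes the empirical average within $\xi$ in polynomial time. It yields $\widehat a\in\mathcal W$ with $\E_g[F_{a^*}-F_{\widehat a}]\le3\xi$. Therefore
\[
\mathrm{KL}(u_{a^*}\,\|\,u_{\widehat a})=\E_{u_{a^*}}[F_{a^*}-F_{\widehat a}]\le3\xi+3\xi\log(M/\xi).
\]
Pinsker's inequality and the triangle inequality complete the proof.
\end{proof}

\end{document}
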